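\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bd}{bd}

\begin{document}

\title{Near stationarity for stochastic non-smooth functions: Optimal exponents for the total sample size in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rinaldi, Vicente, and Zeffiro showed that stochastic direct-search and trust-region methods for non-smooth functions can work with $O(\Delta^{-2-\gamma})$ samples per iteration, or $O(\Delta^{-\gamma})$ under common random numbers. Here $\Delta$ is the stepsize, and $\gamma>0$ can be small if the noise has enough moments. We ask how many samples a whole run needs, whatever the algorithm. The goal is to get within distance $\delta$ of a point having a Clarke subgradient of norm at most $\epsilon$. This is what the failure of their acceptance test in all directions guarantees.

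We consider Lipschitz functions in a fixed dimension $n\ge2$, with given bounds on the Lipschitz constant, the initial gap, and the noise, and we require success probability $2/3$. For independent samples of bounded variance, the minimax total is $\Theta(\delta^{-2}\epsilon^{-n-1})$. Up to logarithmic factors, it is $\epsilon^{-\max\{2,n-1\}}$ under common random numbers with mean-square Lipschitz noise, and $\epsilon^{1-n}$ without noise. One formula covers these cases, all noise moments larger than one, and H\"older correlations. In particular, if $\epsilon$ is a small enough power of $\delta$, then $O(\delta^{-2-\gamma})$ and $O(\delta^{-\gamma})$ samples suffice for an entire run of a suitable method. No algorithm attains $\gamma=0$ with $\epsilon\to0$.
\end{abstract}

\section{Introduction}

The subject of this manuscript is the problem
\begin{equation}
\min_{x\in\R^n} f(x),
\end{equation}
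where $n\ge2$ and $f$ is Lipschitz continuous and bounded below, but need not be smooth or convex. We observe $f$ through a black box that returns $F(x,\xi)$ for a random seed $\xi$, with $\E_\xi F(x,\xi)=f(x)$. Each call counts as one sample. When one seed can be used at several points, we speak of common random numbers (CRN). We want to know how many samples are needed in total to approach an approximately stationary point.

\subsection{A short review of sample bounds for non-smooth problems}

Rinaldi, Vicente, and Zeffiro \cite{RVZ} analyzed direct-search and trust-region methods that accept a step of length $\Delta$ when its estimated reduction is at least $\theta\Delta^q$, with $q>1$. Let $q\le2$ and let the noise have a bounded moment of order $q/(q-1)$. Their tail bound condition then holds with $O(\Delta^{-2q})$ samples per iteration, against $O(\Delta^{-4})$ in earlier work such as \cite{StoMADS}. Under CRN and a correlation condition, $O(\Delta^{2-2q})$ samples suffice. The convergence results of \cite{RVZ} are asymptotic, and they assume dense directions along a subsequence of unsuccessful iterations (see \cite{HuangZhang} for failures of direct search with random directions). As noted in \cite[Remark~5.1]{RVZ}, cheaper iterations need not give a cheaper run, and the balance is left open there for non-smooth functions. For smooth functions, sequential tests are studied in \cite{DRV} and the effect of CRN on total cost in \cite{HSP}.

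Most finite bounds for Lipschitz functions concern $(\delta,\epsilon)$-Goldstein stationarity. This asks that some convex combination of subgradients taken within distance $\delta$ have norm at most $\epsilon$. With CRN and Lipschitz sample paths, $O(n\delta^{-1}\epsilon^{-3})$ samples suffice \cite{KS24}. The rate $\delta^{-1}\epsilon^{-3}$ is optimal for first-order methods when the dimension is unrestricted \cite{K26}. Building on \cite{RVZ}, Palmieri, Rinaldi, and Shashaani \cite{PRS} gave a direct-search method that reaches Goldstein stationarity after testing $O(\epsilon^{1-n}\max\{\delta^{-q},\epsilon^{-q/(q-1)}\})$ points in expectation, each with its own batch of samples.

Near stationarity is stronger, since it asks for a single small subgradient within distance $\delta$. It is a standard criterion for weakly convex functions \cite{DD}. For Lipschitz functions, Kornowski and Shamir \cite{KS22} proved that it requires $e^{\Omega(n)}$ calls to any exact local oracle when $\delta$ and $\epsilon$ are small constants. Their bound does not describe the dependence on the tolerances or on noise. For functions with a Lipschitz gradient and exact values, the trapping methods of Bubeck and Mikulincer \cite{BM} and of Hollender and Zampetakis \cite{HZ} improve on gradient descent in low dimension. We are not aware of matching bounds for near stationarity of Lipschitz functions in a fixed dimension $n\ge2$, even without noise.

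\subsection{The contributions of this manuscript}

We prove a lower bound on the total number of samples needed for near stationarity, valid for all randomized algorithms. We also give an algorithm that attains it up to logarithmic factors, and up to a constant under independent sampling.

The link with \cite{RVZ} is the following. If the exact test with stepsize $\delta$ fails in every direction, the current point is near stationary with $\epsilon=\theta\delta^{q-1}$. For this tolerance, finite variance, and $\delta\to0$ with all other parameters fixed, the results are as follows. The tilde hides powers of $\log(1/\delta)$.
\begin{center}
\begin{tabular}{lll}
\hline
Sampling & One iteration in \cite{RVZ}, $q\le2$ & Whole run, minimax\\
\hline
independent & $O(\delta^{-2q})$ & $\Theta(\delta^{-2q-(n-1)(q-1)})$\\
CRN & $O(\delta^{-2(q-1)})$ & $\widetilde\Theta(\delta^{-\max\{2,n-1\}(q-1)})$\\
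no noise & $O(1)$ & $\widetilde\Theta(\delta^{-(n-1)(q-1)})$\\
\hline
\end{tabular}
\end{center}
The CRN row assumes mean-square Lipschitz noise, and the middle column needs moments of order $q/(q-1)$. As $q\to1$, the exponents of the whole run approach those of a single iteration. For independent Gaussian noise, we show in addition that the lower bound holds on one fixed function along a sequence of accuracies. It therefore also limits asymptotic statements.

Our algorithm tests $O(\epsilon^{1-n}\log^n(1/(\delta\epsilon)))$ points. This replaces the factor $\max\{\delta^{-q},\epsilon^{-q/(q-1)}\}$ of \cite{PRS} by a power of a logarithm, for a stronger criterion. For function-value oracles, our lower bound raises the $e^{\Omega(n)}$ of \cite{KS22} to order $(L/(35\epsilon))^{n-1}$, where $L$ is the Lipschitz constant, and gives the additional cost of noise.

Several ingredients come from earlier work. A cone with a channel leaving its hidden apex is the construction of \cite{KS22}. We make the channel narrow and shallow, mask it with correlated noise, and hide the apex by a different argument. The information bound follows the bandit argument of \cite{ACFS}, with heavy-tailed laws of the kind used in \cite{BCL}. The outer loop of our algorithm and its invariant are the parallel trap of \cite{HZ}, which refines \cite{BM}. We run it without smoothness and search each wall by a tournament of reduction estimates. That tournament combines the noisy knockout selection of \cite{FRPU} with the sample allocation of multilevel Monte Carlo \cite{Heinrich}.

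\subsection{Outline of the manuscript}

Section~\ref{s:model} defines the model, states the results, and relates them to the per-iteration bounds. Sections~\ref{s:lower} and~\ref{s:upper} prove the lower and upper bounds. Section~\ref{s:end} lists what remains open. The lower bound on a fixed function is proved in the appendix.

\section{A finite stationarity criterion and its total sample size}\label{s:model}

We write $\|\cdot\|$ for the Euclidean norm, $\hat v=v/\|v\|$, and $t_+=\max\{t,0\}$. The boundary of a set $B$ is $\bd B$, and $\partial f$ is the Clarke subdifferential. We use the following facts about Lipschitz functions \cite[Chapter~2]{Clarke}. The map $\partial f$ has a closed graph, contains $0$ at local minimizers, and satisfies $\partial(f+g)\subset\partial f+\partial g$. The subdifferential of the maximum or minimum of two functions lies in the convex hull of the subdifferentials of the active ones.

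\subsection{The sampling model and the criterion}

The parameters $L,\Gamma>0$, $\sigma\ge0$, $r>1$, and $h\in[0,1]$ are known to the algorithm.

\begin{assumption}\label{a:main}
The function $f$ is $L$-Lipschitz on $\R^n$ and $f(0)-\inf f\le\Gamma$. The oracle $F$ is jointly measurable. Its error $\bar F(x,\xi)=F(x,\xi)-f(x)$ has mean zero and satisfies
\begin{equation}\label{e:noise}
\bigl(\E_\xi|\bar F(x,\xi)-\bar F(y,\xi)|^r\bigr)^{1/r}\le\sigma\|x-y\|^h\qquad\text{for all }x\ne y.
\end{equation}
\end{assumption}

Let $\xi_1,\xi_2,\dots$ be i.i.d.\ seeds, which the algorithm does not observe. An algorithm chooses pairs $(x,i)$ adaptively, possibly at random, and receives the samples $F(x,\xi_i)$. It then outputs a point.

For $h=1$, condition \eqref{e:noise} is the CRN condition \cite[(2.10)]{RVZ}. By \emph{independent sampling} we mean the variant of $h=0$ in which $\E_\xi|\bar F(x,\xi)|^r\le(\sigma/2)^r$ and no seed is used twice, as in \cite[(2.9)]{RVZ}. All our results for $h=0$ are proved for this variant too.

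A point $z$ is \emph{$\epsilon$-stationary} if $\dist(0,\partial f(z))\le\epsilon$. A point $x$ is \emph{$(\delta,\epsilon)$-near stationary} if some $\epsilon$-stationary point $z$ satisfies $\|z-x\|\le\delta$. We denote by $N^*(\delta,\epsilon)$ the least $N$ for which some algorithm, using at most $N$ samples, outputs such a point with probability at least $2/3$ on every instance satisfying Assumption~\ref{a:main}.

Function values certify near stationarity through a familiar variational argument.

\begin{lemma}\label{l:trap}
Let $B$ be compact and $x\in B$. If $f(y)+\epsilon\|y-x\|>f(x)$ for all $y\in\bd B$, then $B$ contains an $\epsilon$-stationary point.
\end{lemma}

\begin{proof}
Let $z$ minimize $f+\epsilon\|\cdot-x\|$ over $B$. The minimum is at most $f(x)$, so $z$ is an interior point. By the sum rule, $\partial f(z)$ contains a vector of norm at most $\epsilon$.
\end{proof}

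Suppose that the exact acceptance test of \cite{RVZ} fails at $x$ in all directions:
\begin{equation}\label{e:poll}
f(x)-f(x+\delta g)<\theta\delta^q\qquad\text{for all unit vectors }g.
\end{equation}
Lemma~\ref{l:trap}, applied to the ball of radius $\delta$ around $x$, shows that $x$ is $(\delta,\theta\delta^{q-1})$-near stationary. Our lower bounds thus apply to every method that outputs a point satisfying \eqref{e:poll}.

\subsection{Bounds on the total sample size}

Throughout, we assume
\begin{equation}\label{e:range}
L\ge35\epsilon,\qquad\Gamma\ge16\epsilon\delta,
\end{equation}
and we set
\[
s=\max\Bigl\{2,\frac r{r-1}\Bigr\},\qquad
\kappa=\frac L\epsilon,\qquad
V=\Bigl(\frac{\sigma\delta^h}{\epsilon\delta}\Bigr)^s,\qquad
\Lambda=\log\frac\Gamma{\epsilon\delta}.
\]
The quantity $V$ is the order of the sample size needed to estimate one reduction over distance $\delta$ with accuracy $\epsilon\delta$. For $t\ge2$, let
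\[
Q(t)=\begin{cases}t^{(n-1-hs)_+}&\text{if }hs\ne n-1,\\(\log t)^{s+1}&\text{if }hs=n-1.\end{cases}
\]

\begin{theorem}\label{t:lower}
Under \eqref{e:range}, there is $c>0$, depending only on $r$, such that
\[
N^*(\delta,\epsilon)\ge c\max\Bigl\{\Bigl(\frac\kappa{35}\Bigr)^{n-1},\ V,\ \Bigl(\frac\kappa{35}\Bigr)^{n-1}\kappa^{-hs}\,V\Bigr\}.
\]
\end{theorem}

\begin{theorem}\label{t:upper}
Let Assumption~\ref{a:main} and \eqref{e:range} hold, and let $\beta\in(0,1)$. Algorithm~\ref{alg} outputs a $(\delta,\epsilon)$-near stationary point with probability at least $1-\beta$. It samples at most $C\kappa^{n-1}\Lambda^n$ distinct points and uses at most
\[
C\bigl(\kappa^{n-1}\Lambda^n+\beta^{-s}\,V\,Q(\kappa)\,\Lambda^b\bigr)
\]
samples. Here $C$ depends only on $n,r,h$, while $b=0$ if $h<1$ and $b=2s+n$ if $h=1$.
\end{theorem}

Thus, for fixed $n,r,h$ and up to logarithmic factors,
\[
N^*(\delta,\epsilon)\ \asymp\ \kappa^{n-1}+\kappa^{(n-1-hs)_+}\,V .
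\]
For $h=0$ and $V\ge\Lambda^n$, the two bounds agree up to a constant and give $N^*\asymp\kappa^{n-1}(\sigma/(\epsilon\delta))^s$. The condition $V\ge\Lambda^n$ holds when $\Gamma$ and $\sigma>0$ are fixed and $\epsilon\delta$ is small. We now specialize to the tolerance given by \eqref{e:poll}.

\begin{corollary}\label{c:exp}
Fix $n,L,\Gamma,r,h$, as well as $\sigma>0$, $\theta>0$, and $q>1$. Let
\[
\alpha=s(q-h)+(q-1)(n-1-hs)_+ .
\]
\begin{enumerate}
\item[(i)] As $\delta\to0$, we have $c\,\delta^{-\alpha}\le N^*(\delta,\theta\delta^{q-1})\le C\delta^{-\alpha}\log^C(1/\delta)$ for some constants $c,C>0$. The logarithm can be dropped if $h<1$ and $hs\ne n-1$.
\item[(ii)] Let $\delta_j=2^{-j}$. Under Assumption~\ref{a:main}, one can generate points $X_j$, using $\delta_j^{-\alpha}j^{O(1)}$ samples in total up to index $j$, with the following property. Almost surely, $X_j$ is $(\delta_j,\theta\delta_j^{q-1})$-near stationary for all large $j$, and every accumulation point of $\{X_j\}$ is Clarke stationary.
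\end{enumerate}
\end{corollary}

\begin{proof}
We have $\kappa\asymp\delta^{-(q-1)}$ and $V\asymp\delta^{-s(q-h)}$. Moreover, $\alpha\ge(q-1)(n-1)+sq(1-h)$. Hence $\kappa^{n-1}=O(\delta^{-\alpha})$, and $\kappa^{n-1}\Lambda^n=O(\delta^{-\alpha})$ when $h<1$. The two theorems now give (i). For (ii), run Algorithm~\ref{alg} with $\delta=\delta_j$ and $\beta=j^{-2}$ for every large $j$. Then use the Borel--Cantelli lemma and the closed graph of $\partial f$.
\end{proof}

The hard function in Theorem~\ref{t:lower} depends on $\delta$. One might hope for a better rate when $f$ stays fixed and $\delta\to0$. The next result excludes this for independent Gaussian noise.

\begin{theorem}\label{t:fixed}
Let each sample be $f(x)+\sigma_0\zeta$, with $\sigma_0>0$ and a fresh standard normal $\zeta$. Fix $q>1$ and $\theta>0$. There is $c>0$, depending only on $n,L,\theta,\sigma_0$, with the following property. For each $\delta>0$, let $\mathcal A_\delta$ be an algorithm using at most $c\,\delta^{-2q-(n-1)(q-1)}$ samples. Then there are one $L$-Lipschitz function $f$ with $f(0)-\inf f\le\Gamma$ and a sequence $\delta_j\to0$ such that, for every $j$, the output of $\mathcal A_{\delta_j}$ is $(\delta_j,\theta\delta_j^{q-1})$-near stationary with probability at most $0.61$.
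\end{theorem}

\subsection{Comparison with the per-iteration bounds}

In \cite{RVZ} the moment is $r=q/(q-1)$, so that $s=\max\{2,q\}$. Take $\epsilon=\theta\delta^{q-1}$. Then $V\asymp\delta^{-\max\{2q,q^2\}}$ for $h=0$, and $V\asymp\delta^{2-2q}$ for $h=1$ and $q\le2$. These are exactly the per-iteration sample sizes of \cite[Theorems~2.4 and~2.8]{RVZ}.

Under independent sampling, an optimal run therefore costs as much as $\Theta(\kappa^{n-1})$ of those iterations at the final stepsize. Under CRN with $n\le3$ and $q\le2$, it costs as much as one of them, up to logarithms. Under CRN with $n\ge s+1$, the noise does not change the exponent at all.

Finite variance already gives totals of $O(\delta^{-2-\gamma})$ for $h=0$ and $O(\delta^{-\gamma})$ for $h=1$, by taking $q=1+\gamma/(n+1)$. The price of a smaller $q$ is the weaker tolerance $\theta\delta^{q-1}$. By Theorem~\ref{t:lower}, neither total is possible with $\gamma=0$ if the tolerance tends to zero, however slowly.

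\begin{remark}
The direct-search method of \cite{RVZ} does not attain these totals for $q$ close to $1$. Start it at $0$ on $f(x)=2\epsilon\|x-a\|$, with $\|a\|=\Gamma/(2\epsilon)$, $\epsilon=\theta\delta^{q-1}$, and zero noise. A step of length $\Delta$ succeeds only if $\theta\Delta^q\le2\epsilon\Delta$, that is, $\Delta\le2^{1/(q-1)}\delta$. Getting within $\delta$ of $a$ thus takes $\Omega(\delta^{-q})$ successful steps. With sample sizes of order $\Delta^{-s(q-h)}$, the total is $\Omega(\delta^{-q-s(q-h)})$. This exponent exceeds $\alpha$ by an amount that tends to $1$ as $q\to1$.
\end{remark}

\section{A lower bound for stochastic non-smooth functions}\label{s:lower}

We first describe a family of hard functions, and then bound what any algorithm can learn about them.

\subsection{The hard functions}

Fix $K\ge7$, a unit vector $u$, and $\rho\in[0,1]$. Write $x=tu+y$ with $y\perp u$, and define
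\begin{align*}
c_u(x)&=K\|y\|+2|t-2|-4,\\
\varphi_u^\rho(x)&=\min\bigl\{\|x\|,\ c_u(x)-(\rho-\|x\|)_+\bigr\},\\
\psi_u(x)&=\|x\|-\varphi_u^0(x)=\bigl(\|x\|-c_u(x)\bigr)_+ .
\end{align*}
The function $\varphi_u^\rho$ is a cone with a narrow channel that descends from the apex to $2u$. The function $\psi_u$ is the depth of the channel. The term in $\rho$ removes the stationary point at the apex.

\begin{lemma}\label{l:geom}
\begin{enumerate}
\item[(i)] The functions $\varphi_u^\rho$ and $\psi_u$ are $(K+3)$-Lipschitz. Moreover,
\[
-4\le\varphi_u^\rho(x)\le\|x\|,\qquad 0\le\psi_u(x)\le6,\qquad|\varphi_u^\rho(x)-\varphi_u^0(x)|\le(\rho-\|x\|)_+ .
\]
\item[(ii)] If $\psi_u(x)>0$, then $0<\|x\|<8$ and the angle between $x$ and $u$ is less than $3/(K-1)$.
\item[(iii)] If $\rho>0$ and $x\ne2u$, then $\dist(0,\partial\varphi_u^\rho(x))\ge1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $c_u$ is $(K+2)$-Lipschitz, which gives the Lipschitz bounds. It also satisfies
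\begin{equation}\label{e:cu}
c_u(x)\ge2\|x-2u\|-4,\qquad c_u(x)\ge K\|y\|-2t .
\end{equation}
Let $m(x)=c_u(x)-(\rho-\|x\|)_+$. By \eqref{e:cu}, $m\ge-4$ outside the unit ball and $m\ge-3$ inside it. The first inequality in \eqref{e:cu} also gives $\|x\|-c_u(x)\le6-\|x-2u\|$. Hence $\psi_u\le6$, and $\psi_u(x)>0$ implies $\|x\|<8$. The rest of (i) is immediate.

If $\psi_u(x)>0$, the second inequality in \eqref{e:cu} and $\|x\|\le\|y\|+|t|$ give $(K-1)\|y\|<|t|+2t$. This forces $t>0$ and $\|y\|/t<3/(K-1)$, which proves (ii).

For (iii), note that each element of $\partial m(x)$ is within distance $1$ of $\partial c_u(x)$. We distinguish three cases.

\emph{Case $y\ne0$.} The norm has gradient $\hat x$, and the elements of $\partial m(x)$ have the form $K\hat y+e$ with $\|e\|\le3$. Let $w=\hat x+\hat y$. Since $\hat x^\top\hat y\ge0$ and $\|w\|\le2$, we have $\hat x^\top w\ge1$ and $(K\hat y+e)^\top w\ge K-6\ge1$. Every $g\in\partial\varphi_u^\rho(x)$ thus satisfies $g^\top w\ge1$, and so $\|g\|\ge1/2$.

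\emph{Case $y=0$ and $t>2$.} The norm has gradient $u$, and $g^\top u\ge1$ for all $g\in\partial m(x)$. Hence $g^\top u\ge1$ on $\partial\varphi_u^\rho(x)$.

\emph{Case $y=0$ and $t<2$.} Now $g^\top u\le-1$ for all $g\in\partial m(x)$. If $t<0$, the norm has gradient $-u$. If $0\le t<2$, then $m(x)=-2t-(\rho-t)_+<0$, so the norm is not active. In both situations $g^\top u\le-1$ on $\partial\varphi_u^\rho(x)$.
\end{proof}

Let $U=-U$ be a set of unit vectors with pairwise angles at least $\vartheta=6/(K-1)$, maximal with these properties. Note that $\vartheta\le7/K\le1$. The caps of angular radius $\vartheta$ centered in $U$ cover the sphere, and each has normalized measure at most $\sin^{n-1}\vartheta$. Therefore
\begin{equation}\label{e:M}
M:=|U|\ge(K/7)^{n-1}.
\end{equation}
By Lemma~\ref{l:geom}(ii), at any point at most one of the functions $\psi_v$, $v\in U$, is nonzero.

From now on, $7\le K\le\kappa/5$. For $\|a\|\le\delta$, write $x'=(x-a)/\delta$ and set
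\[
f_{u,a}^\rho(x)=3\epsilon\delta\,\varphi_u^\rho(x'),\qquad z_{u,a}=a+2\delta u .
\]
By Lemma~\ref{l:geom}, this function has Lipschitz constant at most $3(K+3)\epsilon\le L-5\epsilon$. For $\rho>0$ it also satisfies
\begin{equation}\label{e:hard}
f_{u,a}^\rho(0)-\inf f_{u,a}^\rho\le15\epsilon\delta,\qquad
\dist(0,\partial f_{u,a}^\rho(x))\ge\tfrac32\epsilon\quad\text{for }x\ne z_{u,a}.
\end{equation}

\subsection{Analysis of an arbitrary algorithm}

All the channels meet at $a$, so samples close to $a$ could reveal $u$. We hide $a$ with a small Gaussian field. Enumerate the pairs $(b_l,d_l)\in\mathbb Q^n\times(\mathbb Q\cap(0,1])$, let $\zeta_l$ be i.i.d.\ standard normal variables, and for $c_0>0$ define
\[
Z(x)=c_0\sum_{l\ge1}2^{-l}\zeta_l\,(d_l-\|x-b_l\|)_+,\qquad S=\sum_{l\ge1}2^{-l}|\zeta_l| .
\]
The variable $S$ has finite moments of all orders, and
\begin{equation}\label{e:Z}
|Z(x)|\le c_0S,\qquad|Z(x)-Z(y)|\le c_0S\min\{1,\|x-y\|\}.
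\end{equation}
Given finitely many distinct points, each of them is the only one at which some term of the series is nonzero. The values of $Z$ at these points thus form a nondegenerate Gaussian vector.

Let $P_0$ and $P_1$ be laws on $\R$ with means $0$ and $1$, and let $I=\mathrm{KL}(P_0\|P_1)\in(0,\infty]$ be their Kullback--Leibler divergence. We consider the following experiment. Draw $u$ uniformly from $U$, draw $a$ uniformly from the ball $\|a\|\le\delta$, and draw copies $Z_1,Z_2,\dots$ of $Z$, all independently. Given these, draw independent variables $W_{i,v}$ for $i\ge1$ and $v\in U$, with law $P_1$ if $v=u$ and $P_0$ otherwise. The seed $\xi_i$ consists of $Z_i$ and $(W_{i,v})_{v\in U}$, and the oracle is
\begin{equation}\label{e:oracle}
F^\rho(x,\xi_i)=f_{u,a}^\rho(x)-3\epsilon\delta\sum_{v\in U}\bigl(W_{i,v}-\mathbf 1_{\{v=u\}}\bigr)\psi_v(x')+Z_i(x).
\end{equation}
For fixed $(u,a)$, the seeds are i.i.d.\ and the oracle has mean $f_{u,a}^\rho$.

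\begin{proposition}\label{p:info}
Suppose that an algorithm uses at most $N\le\frac M{50}\max\{1,1/I\}$ samples. Then there is $\rho\in(0,1]$ such that its output $X$ in the above experiment satisfies $\Pb(\|X-z_{u,a}\|<2\delta)\le0.61$.
\end{proposition}

\begin{proof}
We first run the algorithm with $\rho=0$. The oracle is then
\[
F^0(x,\xi_i)=3\epsilon\delta\Bigl(\|x'\|-\sum_{v\in U}W_{i,v}\psi_v(x')\Bigr)+Z_i(x).
\]
Condition on $a$, on the $Z_i$, and on the internal randomness of the algorithm. The answer to a query $(x,i)$ involves at most one variable $W_{i,v}$, with $v$ determined by $x$. We say that the query reveals this variable. The whole run is a function of the list of revealed values. Let $\Pb_u$ be the law of this list given $u$, and let $\Pb_*$ be its law when all the $W_{i,v}$ have law $P_0$. Let $N_v$ count the distinct revealed variables with second index $v$, so that $\sum_vN_v\le N$.

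The runs under $\Pb_*$ and $\Pb_u$ can be coupled to agree until a variable with second index $u$ is revealed. Their total variation distance thus satisfies $\mathrm{TV}(\Pb_*,\Pb_u)\le\E_*N_u$. If $I<\infty$, the chain rule also gives $\mathrm{KL}(\Pb_*\|\Pb_u)=I\,\E_*N_u$. By Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and Jensen's inequality,
\[
\frac1M\sum_{u\in U}\mathrm{TV}(\Pb_*,\Pb_u)\le\min\Bigl\{\frac NM,\sqrt{\frac{IN}{2M}}\Bigr\}\le0.1 .
\]
The events $\{\|X-z_{u,a}\|<2\delta\}$ for $u$ and for $-u$ are disjoint. Their $\Pb_*$-probabilities therefore average to at most $1/2$ over $U$. Removing the conditioning, we obtain
\begin{equation}\label{e:06}
\Pb(\|X-z_{u,a}\|<2\delta)\le0.6\qquad\text{for }\rho=0 .
\end{equation}

Next we show that, almost surely, the run with $\rho=0$ never samples at $a$. Condition only on the internal randomness. We may assume that the algorithm queries exactly $N$ distinct pairs $(x,i)$, since a repeated query has a known answer. Given $u$, $a$, the $W_{i,v}$, and the previous answers, the next answer is normal with positive variance, by the nondegeneracy of $Z$. The vector $Y\in\R^N$ of answers thus has a conditional density, and $(a,Y)$ has a density on $\R^{n+N}$. Each query point is a measurable function of $Y$, and the graph of such a function is a Lebesgue null set. This proves the claim.

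Consequently, there is $\rho\in(0,1]$ such that this run samples within distance $\rho\delta$ of $a$ with probability at most $0.01$. The oracles $F^\rho$ and $F^0$ agree outside that ball. The two runs therefore coincide with probability at least $0.99$, and the result follows from \eqref{e:06}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Consider an algorithm that uses at most $N$ samples and succeeds with probability at least $2/3$ on every instance. Fix $K\in[7,\kappa/5]$.

\emph{Step 1: instances without noise.} Let $P_0$ and $P_1$ be the point masses at $0$ and $1$, and replace each query $(x,i)$ by $(x,1)$. The experiment then reproduces the run of the algorithm on the objective $f_{u,a}^\rho+Z_1$ with exact values. Choose $c_0$ so that the event $c_0S\le\min\{\epsilon/4,\epsilon\delta/2\}$ has probability at least $0.99$. When this event holds for $Z_1$, \eqref{e:hard} and \eqref{e:Z} show that the objective satisfies Assumption~\ref{a:main} and has no $\epsilon$-stationary point other than $z_{u,a}$. Hence $\Pb(\|X-z_{u,a}\|\le\delta)\ge0.66$ for every $\rho\in(0,1]$. Proposition~\ref{p:info} gives $N>M/50$.

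\emph{Step 2: instances with noise.} Let $\tau=V^{1/s}/(72K^h)$, and suppose that $\tau>4$. We choose $P_0$ and $P_1$ with centered $L^r$ norms at most $\tau$ and with $I\le C_r\tau^{-s}$.
\begin{itemize}
\item If $r\ge2$, take normal laws with standard deviation $\tau/m_r$, where $m_r$ is the $L^r$ norm of a standard normal variable. Then $I=m_r^2/(2\tau^2)$.
\item If $r<2$, let $p=(2/\tau)^s<1/4$. Let $P_0$ be the point mass at $0$, and let $P_1$ put mass $p$ at $1/p$ and the rest at $0$. The centered $L^r$ norm of $P_1$ is at most $p^{-1/s}+1\le\tau$, and $I=-\log(1-p)\le2p$.
\end{itemize}
We now check \eqref{e:noise}. For two points $x$ and $y$, at most two indices $v$ contribute to the sums in \eqref{e:oracle}. Each of them satisfies
\[
|\psi_v(x')-\psi_v(y')|\le\min\Bigl\{6,\frac{(K+3)\|x-y\|}\delta\Bigr\}\le6\Bigl(\frac{K\|x-y\|}\delta\Bigr)^h .
\]
Choose $c_0$ so that $c_0S$ has $L^r$ norm at most $\sigma/4$. By Minkowski's inequality and \eqref{e:Z}, the left-hand side of \eqref{e:noise} is at most
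\[
\Bigl(36\,\tau\epsilon\delta^{1-h}K^h+\frac\sigma4\Bigr)\|x-y\|^h=\frac{3\sigma}4\|x-y\|^h .
\]
For $h=0$, the error at a single point has $L^r$ norm at most $18\tau\epsilon\delta+\sigma/4=\sigma/2$, as independent sampling requires.

Thus \eqref{e:oracle} is an admissible instance for all $u$, $a$, and $\rho>0$. By \eqref{e:hard}, the output is within $\delta$ of $z_{u,a}$ with probability at least $2/3$. Proposition~\ref{p:info} gives $N>M/(50I)\ge M\tau^s/(50C_r)$.

\emph{Step 3: conclusion.} If $\tau\le4$, then $VK^{-hs}\le288^s$ and Step~1 alone suffices. In all cases, \eqref{e:M} yields
\[
N\ge c\,(K/7)^{n-1}\max\{1,VK^{-hs}\},
\]
with $c$ depending only on $r$. The choices $K=\kappa/5$ and $K=7$ give the theorem.
\end{proof}

\section{A simple trapping method for stochastic non-smooth functions}\label{s:upper}

We now describe a method that shrinks a box while preserving the hypothesis of Lemma~\ref{l:trap}, and then count its samples. Like the methods of \cite{RVZ}, it uses only sample averages of reductions.

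\subsection{The stochastic trapping scheme}

\paragraph{Estimates.} To estimate $f(x)-f(y)$, we average $F(x,\xi_i)-F(y,\xi_i)$ over $p$ fresh seeds. Under independent sampling, the two points receive different seeds. Let $r_0=\min\{r,2\}$, so that $1-1/r_0=1/s$. The von Bahr--Esseen inequality \cite[Theorem~2]{vBE} states that $\E|\sum_iY_i|^{r_0}\le2\sum_i\E|Y_i|^{r_0}$ for independent centered variables $Y_i$. If $\|x-y\|\le D$, the expected absolute error of the average is therefore at most $2\sigma D^hp^{-1/s}$. This is at most $\nu$ when
\begin{equation}\label{e:p}
p=1+\bigl\lfloor(2\sigma D^h/\nu)^s\bigr\rfloor .
\end{equation}
We call the resulting average a \emph{$(D,\nu)$-estimate}. Since the seeds are fresh, the error bound holds conditionally on the past.

\paragraph{Duels.} Let $\phi$ be the sum of $f$ and a known $L$-Lipschitz function. A \emph{$(D,\nu)$-duel} between $x$ and $y$ uses such an estimate to select the point that appears to have the lower value of $\phi$. If the estimate has error $e$, the winner has value at most $\min\{\phi(x),\phi(y)\}+|e|$.

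\paragraph{Tournaments.} Let $E$ be an $(n-1)$-dimensional rectangle of diameter at most $D$. For $0<\eta\le LD/2$ and $\nu>0$, set
\[
J=\Bigl\lceil\log_2\frac{LD}\eta\Bigr\rceil,\qquad
\mu=2^{(n-1-hs)/(s+1)},\qquad
w_j=\frac{\mu^j}{\sum_{l=0}^{J-1}\mu^l}.
\]
Halving every side $j$ times splits $E$ into $2^{(n-1)j}$ cells of level $j$. The winner of a cell of level $J$ is its center. For $j=J-1,\dots,0$, the winner of a cell of level $j$ is selected from the winners of its $2^{n-1}$ subcells. The selection is a knockout with $2^{n-1}-1$ duels, each with parameters $(2^{-j}D,\,2^{1-n}w_j\nu)$. The \emph{$(D,\eta,\nu)$-tournament} returns the winner of $E$. Most duels are between close points, where correlated noise nearly cancels.

\paragraph{The outer loop.} Let $\Delta_k=(6\Gamma/\epsilon)(2/3)^{\lfloor k/n\rfloor}$ and $D_k=\sqrt n\,\Delta_k$. Let $T$ be the first index with $D_T\le\delta$. For $0\le k<T$, set
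\[
\omega_k=\frac1{2T}+\frac1{4(T-k)^2},\qquad
\eta_k=\frac{\omega_k\epsilon\Delta_k}{48},\qquad
\nu_k=\frac{\beta\omega_k\eta_k}4 .
\]
The method is given in Algorithm~\ref{alg}. The side cut at iteration $k$ is a longest side of $B_k$ and has length $\Delta_k$, so $B_k$ has diameter at most $D_k$. Since $\sum_k\omega_k<1$, we have $\epsilon_k\le\epsilon$ throughout.

\begin{algorithm}[ht]
\caption{\texttt{Stochastic trapping}}\label{alg}
\begin{enumerate}
\item \textbf{Initialization.} Set $x_0=0$, $\epsilon_0=\epsilon/2$, and $B_0=[-3\Gamma/\epsilon,3\Gamma/\epsilon]^n$.
\item \textbf{For} $k=0,\dots,T-1$, perform Steps 3--7.
\item Let $E_k^1,E_k^2$ be the sections orthogonal to coordinate $1+(k\bmod n)$ that split $B_k$ into three equal parts. Let $\phi_k=f+\epsilon_k\|\cdot-x_k\|$.
\item Run a $(D_k,\eta_k,\nu_k)$-tournament for $\phi_k$ on each section. Let $y_k$ win a $(D_k,\nu_k)$-duel between the two results.
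\item Compute a $(D_k,\nu_k)$-estimate $R_k$ of $f(x_k)-f(y_k)$.
\item \textbf{If} $R_k\ge\epsilon_k\|y_k-x_k\|+\eta_k$, set $x_{k+1}=y_k$. \textbf{Else} set $x_{k+1}=x_k$.
\item Let $E_k$ be the section farther from $x_{k+1}$ (either one in a tie). Obtain the closed box $B_{k+1}$ by removing the outer third of $B_k$ adjacent to $E_k$. Set $\epsilon_{k+1}=\epsilon_k+\omega_k\epsilon/2$.
\item \textbf{Return} $x_T$.
\end{enumerate}
\end{algorithm}

\subsection{Sample size analysis}

In this subsection, $C$ denotes constants that depend only on $n,r,h$. The error of a tournament depends only on the duels along one chain of cells, so no union bound over the cells is needed.

\begin{lemma}\label{l:tour}
The result $Y$ of a $(D,\eta,\nu)$-tournament satisfies
\[
\E\bigl(\phi(Y)-\min\nolimits_E\phi-\eta\bigr)_+\le\nu .
\]
The tournament samples at most $C(LD/\eta)^{n-1}$ distinct points, and its number of samples is at most
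\[
C\Bigl[\Bigl(\frac{LD}\eta\Bigr)^{n-1}+\Bigl(\frac{\sigma D^h}\nu\Bigr)^sQ\Bigl(\frac{LD}\eta\Bigr)\Bigr].
\]
\end{lemma}

\begin{proof}
Fix a minimizer of $\phi$ on $E$ and a nested chain of cells, one of each level, that contain it. This chain does not depend on the samples. Since $\phi$ is $2L$-Lipschitz, the center of its smallest cell has value at most $\min_E\phi+2^{-J}LD\le\min_E\phi+\eta$.

The value of the winner of a cell exceeds that of the winner of any subcell by at most the sum of the absolute errors in the knockout of that cell. For the cell of level $j$ in the chain, this sum has expectation at most $w_j\nu$. Summing over $j$ proves the first claim.

Only the $2^{(n-1)J}$ centers are sampled, and $2^J\le2LD/\eta$. By \eqref{e:p}, the number of samples is at most
\[
C\sum_{j=0}^{J-1}2^{(n-1)j}\Bigl[1+\Bigl(\frac{\sigma D^h}\nu\Bigr)^s2^{-hsj}w_j^{-s}\Bigr]
\le C\Bigl[2^{(n-1)J}+\Bigl(\frac{\sigma D^h}\nu\Bigr)^s\Bigl(\sum_{j=0}^{J-1}\mu^j\Bigr)^{s+1}\Bigr].
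\]
The last power is $O(1)$ if $\mu<1$, equals $J^{s+1}$ if $\mu=1$, and is $O(2^{(n-1-hs)J})$ if $\mu>1$. In each case it is at most $CQ(LD/\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
\emph{Correctness.} Let $\phi_k^*$ be the minimum of $\phi_k$ on $E_k^1\cup E_k^2$. Iteration $k$ has four nonnegative errors: the two positive parts in Lemma~\ref{l:tour}, the absolute error of the final duel, and the absolute error of $R_k$. Their sum has conditional expectation at most $4\nu_k$. By Markov's inequality, it exceeds $\eta_k$ with probability at most $\beta\omega_k$. Hence, with probability at least $1-\beta$, we have for all $k<T$
\begin{equation}\label{e:good}
\phi_k(y_k)\le\phi_k^*+2\eta_k,\qquad|R_k-(f(x_k)-f(y_k))|\le\eta_k .
\end{equation}
On this event, we prove by induction that $x_k\in B_k$ and
\begin{equation}\label{e:inv}
f(y)+\epsilon_k\|y-x_k\|>f(x_k)\qquad\text{for all }y\in\bd B_k .
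\end{equation}
For $k=0$, this holds because $\epsilon_0\|y\|\ge3\Gamma/2$ on $\bd B_0$.

Assume \eqref{e:inv} at iteration $k$. If the step is accepted, \eqref{e:good} gives $\phi_k(y_k)\le f(x_k)$. If it is rejected, \eqref{e:good} gives $\phi_k(x_k)=f(x_k)<\phi_k(y_k)+2\eta_k$. In both cases,
\begin{equation}\label{e:two}
\phi_k(x_{k+1})\le f(x_k),\qquad\phi_k(x_{k+1})<\phi_k^*+4\eta_k .
\end{equation}
By the triangle inequality, every $y$ satisfies
\begin{equation}\label{e:tri}
f(y)+\epsilon_{k+1}\|y-x_{k+1}\|-f(x_{k+1})
\ge\phi_k(y)-\phi_k(x_{k+1})+\frac{\omega_k\epsilon}2\|y-x_{k+1}\| .
\end{equation}
Step~7 ensures that $x_{k+1}\in B_{k+1}$, that $\dist(x_{k+1},E_k)\ge\Delta_k/6$, and that $\bd B_{k+1}\subset\bd B_k\cup E_k$. For $y\in\bd B_k$, the right-hand side of \eqref{e:tri} is positive by \eqref{e:inv} and the first part of \eqref{e:two}. For $y\in E_k$, the second part of \eqref{e:two} shows that it exceeds $-4\eta_k+\omega_k\epsilon\Delta_k/12=0$. This completes the induction.

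By Lemma~\ref{l:trap}, the box $B_T$ contains an $\epsilon$-stationary point. It also contains $x_T$ and has diameter at most $\delta$.

\emph{Cost.} We have $T\le C\Lambda$ and
\[
\frac{LD_k}{\eta_k}=\frac{48\sqrt n\,\kappa}{\omega_k},\qquad
\Bigl(\frac{\sigma D_k^h}{\nu_k}\Bigr)^s\le C\beta^{-s}\omega_k^{-2s}\Bigl(\frac\delta{\Delta_k}\Bigr)^{(1-h)s}V .
\]
Moreover, $Q(t\kappa)\le Ct^{n-1}Q(\kappa)$ for $t\ge1$. By Lemma~\ref{l:tour} and \eqref{e:p}, iteration $k$ uses at most
\[
C\Bigl(\frac\kappa{\omega_k}\Bigr)^{n-1}
+C\beta^{-s}\,V\,Q(\kappa)\;\omega_k^{-(2s+n-1)}\Bigl(\frac\delta{\Delta_k}\Bigr)^{(1-h)s}
\]
samples, and the first term also bounds its number of distinct points. Since $1/\omega_k\le2T$, the first terms sum to at most $C\kappa^{n-1}\Lambda^n$. For $h=1$, the second terms sum to at most $C\beta^{-s}VQ(\kappa)\Lambda^{2s+n}$ for the same reason.

For $h<1$, put $i=T-k$. Then $1/\omega_k\le4i^2$, and $D_{T-1}>\delta$ gives $\delta/\Delta_k\le C(2/3)^{i/n}$. The series $\sum_{i\ge1}i^{2(2s+n-1)}(2/3)^{(1-h)si/n}$ converges. The second terms therefore sum to at most $C\beta^{-s}VQ(\kappa)$.
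\end{proof}

\section{Concluding remarks and future work}\label{s:end}

We determined the exponents of the total sample size needed for near stationarity of Lipschitz functions, in every fixed dimension $n\ge2$ and for the noise models of \cite{RVZ}. With the tolerance $\theta\delta^{q-1}$, these exponents approach the per-iteration ones as $q\to1$.

The results have several limits. Logarithmic gaps remain for $h=1$, for $hs=n-1$, and for very small noise. The constants in the upper bound grow rapidly with $n$. Algorithm~\ref{alg} needs a global Lipschitz constant and a bound on the initial gap, which the methods of \cite{RVZ} do not. It delivers near stationarity, but not the more specific condition \eqref{e:poll}. Finally, the lower bounds do not apply to Goldstein stationarity.

Natural next steps are to find the exact power of $\Lambda$ and to adapt to unknown parameters. It would also be useful to know whether a method with the usual stepsize updates can attain the optimal exponents.

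\appendix
\section{Appendix}

We prove Theorem~\ref{t:fixed} by placing each new channel at the bottom of the previous one. For the Gaussian oracle, the chain rule gives the divergence between the runs of an algorithm on two objectives $g$ and $\tilde g$:
\begin{equation}\label{e:kl}
\mathrm{KL}(\Pb_g\|\Pb_{\tilde g})=\frac1{2\sigma_0^2}\,\E_g\sum_i\bigl(g(X_i)-\tilde g(X_i)\bigr)^2,
\end{equation}
where the $X_i$ are the query points.

\begin{proof}[Proof of Theorem~\ref{t:fixed}]
Take $c=(L/(35\theta))^{n-1}\sigma_0^2/(2\cdot10^4\,\theta^2)$. For $\delta$ with $\epsilon=\theta\delta^{q-1}\le L/35$, use the construction of Section~\ref{s:lower} with $K=\kappa/5$ and $\rho=M^{-1/2}$. By \eqref{e:M}, the budget $N_\delta$ of $\mathcal A_\delta$ satisfies
\begin{equation}\label{e:budget}
N_\delta\le\frac{M\sigma_0^2}{2\cdot10^4\,\epsilon^2\delta^2}.
\end{equation}

We construct $L$-Lipschitz functions $f_j$, tolerances $\epsilon_j$, and nested closed balls $A_j$ with centers $z_j$ and radii $d_j$, such that:
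\begin{enumerate}
\item[(a)] $f_j$ has no $\epsilon_j$-stationary point other than $z_j$;
\item[(b)] on $A_j$ we have $f_j(x)=f_j(z_j)+\|x-z_j\|_{(j)}$, for a norm with $\|\cdot\|_{(j)}\ge6\epsilon_j\|\cdot\|$.
\end{enumerate}
We start from $\epsilon_0=L/35$, $f_0=6\epsilon_0\|\cdot\|$, $z_0=0$, and $d_0=\Gamma/(2L)$.

\emph{Inserting a channel.} Given stage $j$, choose $\delta=\delta_{j+1}\le2^{-j}$ so small that $\epsilon=\epsilon_{j+1}:=\theta\delta^{q-1}\le\epsilon_j$ and $10L\delta<\epsilon_jd_j$. In particular, $9\delta<d_j$. Write $x'=(x-z_j)/\delta$. Let $\varphi$ be the Euclidean norm or one of the $\varphi_u^\rho$ with $u\in U$. Define $f[\varphi]=f_j$ outside $A_j$, and
\[
f[\varphi](x)=\max\bigl\{f_j(x),\ f_j(z_j)+\epsilon_jd_j+3\epsilon\delta\,\varphi(x')\bigr\}\qquad\text{for }x\in A_j .
\]
We examine three regions.
\begin{itemize}
\item On $\bd A_j$, the first term is at least $f_j(z_j)+6\epsilon_jd_j$ and the second is at most $f_j(z_j)+4\epsilon_jd_j$. Thus $f[\varphi]=f_j$ near $\bd A_j$, and $f[\varphi]$ is $L$-Lipschitz.
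\item For $\|x'\|\le9$, the second term is strictly larger, because $\epsilon_jd_j-12\epsilon\delta>9L\delta$.
\item At interior points of $A_j$ with $\|x'\|>8$, we have $\varphi(x')=\|x'\|$. The subgradients of both terms then have a component of at least $3\epsilon$ along $x-z_j$.
\end{itemize}
Together with (a) and Lemma~\ref{l:geom}(iii), this shows that $f[\varphi_u^\rho]$ has no $\epsilon$-stationary point other than $z_j+2\delta u$. Near that point it equals a constant plus $3\epsilon\delta\,c_u(x')$, which has the form required in (b).

\emph{Choosing the channel.} The functions $f[\|\cdot\|]$ and $f[\varphi_u^\rho]$ differ by at most $3\epsilon\delta(\psi_u(x')+\rho)$. Also, $\sum_{u\in U}\psi_u^2\le36$. By \eqref{e:kl} and \eqref{e:budget}, the divergence between the runs of $\mathcal A_\delta$ on these two functions, averaged over $u$, is at most
\[
\frac{9\epsilon^2\delta^2N_\delta}{\sigma_0^2}\Bigl(\frac{36}M+\rho^2\Bigr)
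=\frac{333\,\epsilon^2\delta^2N_\delta}{M\sigma_0^2}\le0.02 .
\]
The average total variation distance is therefore at most $0.1$. As in the proof of \eqref{e:06}, there is $u\in U$ such that the output $X$ of $\mathcal A_\delta$ on $f[\varphi_u^\rho]$ satisfies $\Pb(\|X-z_j-2\delta u\|<2\delta)\le0.6$. Set $f_{j+1}=f[\varphi_u^\rho]$ and $z_{j+1}=z_j+2\delta u$. Choose $d_{j+1}<\delta$ so small that (b) holds and
\begin{equation}\label{e:small}
\frac{N_\delta\,(2Ld_{j+1})^2}{2\sigma_0^2}\le2\cdot10^{-4}.
\end{equation}
Then $A_{j+1}\subset A_j$, which completes the stage.

\emph{The limit.} For $l\ge j$, the $L$-Lipschitz functions $f_l$ and $f_j$ agree outside $A_j$, so they differ by at most $2Ld_j$. Hence $f_j$ converges uniformly to an $L$-Lipschitz function $f$. This function equals $f_j$ outside $A_j$ and satisfies $|f-f_j|\le2Ld_j$. Moreover, $f\ge f_0\ge0$ and $f(0)\le2Ld_0=\Gamma$.

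Let $j\ge1$. By (a), all $\epsilon_j$-stationary points of $f$ lie in $A_j$. Every $(\delta_j,\epsilon_j)$-near stationary point of $f$ is thus at distance less than $2\delta_j$ from $z_j$. On $f_j$, the algorithm $\mathcal A_{\delta_j}$ outputs a point that close to $z_j$ with probability at most $0.6$. By \eqref{e:kl}, \eqref{e:small}, and Pinsker's inequality, replacing $f_j$ by $f$ changes this probability by at most $0.01$.
\end{proof}

\end{document}
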